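\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ID}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalization Bounds for a Clean-Label Backdoor Attack\\ without Adversarial Noise or Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
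\maketitle

\begin{abstract}
\noindent
Existing theory explains clean-label backdoors by two ingredients: adversarial noise that hides the true class, and a shortcut that predicts the target label. We prove that neither is needed. Our attack adds invisible zero-mean noise, independent of both the image and its label, to a fraction $\alpha$ of the training set. SGD learns to cancel this noise. In doing so it learns to read an invisible trigger as a full-size change of the image, so the attacker can make an input look to the network like another image, of any class, chosen at test time. We prove algorithm-dependent bounds on the clean and poison population errors for smooth networks of any depth with all layers trained. The main hypothesis is that \emph{clean} training approaches a nondegenerate local minimum. No form is assumed for the data distribution, and the clean network may be adversarially robust. For $L_\infty$ budget $\eps$ and a training horizon $\tau$ of at most the order of the input dimension, the attack succeeds once $\alpha\eps^4\tau$ is large. We show that this threshold is optimal among attacks that ignore the labels. On band-limited data, $\widetilde O(\eps^{-4})$ poisoned samples suffice, with only logarithmic dependence on the size of the training set.
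\end{abstract}

\section{Introduction}

A clean-label backdoor attack perturbs some training images slightly and leaves every label as it is. The trained network should stay accurate on ordinary inputs and should output the attacker's label on inputs that carry a trigger. The second goal is an unusual kind of generalization, because the training set never shows a triggered image of another class with the target label.

\citet{yu2024} gave the first generalization bounds for this setting. Their bound on the poison population error has three conditions. The trigger must be adversarial for a network trained on clean data (c1). It must be distributed similarly in all classes (c2). Finally, the difference between the victim and the clean network must respond to the trigger almost regardless of the image (c3), which they relate to the trigger being a shortcut. Condition (c3) concerns the network obtained \emph{after} poisoning, so the bound does not say that training will produce a backdoor. They leave two problems open: to find simpler conditions, and to prove bounds that take the training process into account.

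We address both problems with an attack that works for a different reason. Fix a diagonal matrix $M$ of signs, such as a random pattern or a checkerboard. To poison a sample, the attacker adds a small random multiple of $(I-\eps M)v$, where $v$ is the difference of two unrelated images. This noise consists of a faint ghost $v$ and an even fainter modulated copy of the ghost. The ghost raises the loss, and the first layer $W$ can remove it by subtracting the copy. Training should therefore lead to $W(I-\eps M)v\approx0$. This relation is linear, so it remains true when $v$ has full size. At test time the attacker picks an image $x_0$ of the desired class and uses the trigger $\p(x)=\eps M(x_0-x)$. Then
\begin{equation}\label{eq-key}
x+\p(x)=x_0-(I-\eps M)(x_0-x).
\end{equation}
The first layer discards the last term, and all later layers see $x_0$. We turn this reasoning into theorems by answering three questions.

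\medskip\noindent
{\bf Q1: Can the success of a clean-label attack be deduced from clean training alone?}

Let $n$ be the input dimension. The \emph{training horizon} $\tau$ is the smallest of three numbers: the sum of the step sizes, the inverse weight decay, and the inverse noise floor of the data. The last of these is at least $n$.

\begin{theorem}[Informal]\label{int1}
Suppose that clean training of a smooth network approaches a nondegenerate local minimum $\G$, and that $\tau=O(n)$. With high probability over $M$, the network $\F$ obtained by small-step SGD on the poisoned set satisfies, in expectation and for every target label $l_p$,
\begin{align*}
\text{clean error of }\F&\le\text{margin error of }\G+O\Big(\frac1{\eps^2\tau}\Big),\\
\text{poison error of }\F&\le\text{margin error of }\G\text{ on class }l_p+O\Big(\frac1{\alpha\eps^4\tau}\Big).
\end{align*}
\end{theorem}

Thus the backdoor is as reliable as the clean network is on real images of the target class. The attacker needs no surrogate model and no labels. The theorem covers robust networks $\G$, for which no small trigger satisfies (c1), and the poison is no shortcut because it carries no information about the label. The main difficulty is that the attack is not a small perturbation of training: the weights have to travel a distance of order $1/\eps$ through a nonconvex landscape.

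\medskip\noindent
{\bf Q2: How many poisoned samples are needed?}

\begin{theorem}[Informal]\label{int2}
On band-limited data, for every $\eps>0$, the attack succeeds against SGD with $\widetilde O(\eps^{-4})$ poisoned samples. The size of the training set enters only through logarithms.
\end{theorem}

\noindent
{\bf Q3: Can the budget be reduced?}

\begin{theorem}[Informal]\label{int3}
There is a task covered by Theorem \ref{int1} on which, in the small-step limit, every attack that ignores the labels fails when $1\ll\tau\ll1/(\alpha\eps^4)$ and $\eps\ll1$.
\end{theorem}

For long training on noisy images we have $\tau\asymp n$. The critical budget is then $\eps\asymp(\alpha n)^{-1/4}$, although the clean network can resist perturbations of constant size.

\section{Related Work}

{\bf Generalization bounds for backdoors.}
Besides \citet{yu2024}, bounds in terms of the empirical error on poisoned data were given by \citet{xiang2026} for generative data augmentation. Most other theory lets the attacker assign labels. \citet{manoj2021} show that directions unused by the data make room for backdoors, and \citet{xian2023} and \citet{wang2024} identify directions of low variance as the best ones for a trigger. Our attack also uses such directions. \citet{li2024} analyze convolutional networks on a synthetic patch model, and \citet{flynn2026} analyze linear predictors on Gaussian mixtures. \citet{peinemann2025} backdoor linear models and ReLU networks with one sample, whose label is chosen by the attacker and whose norm is not constrained. In all of these analyses the trigger is paired with the target label during training. We know of no earlier proof that SGD on deep networks learns a backdoor from small clean-label perturbations, or that a backdoor can be planted by noise independent of the sample and its label.

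\medskip\noindent
{\bf Backdoor attacks.}
Adversarial noise was introduced into clean-label attacks by \citet{turner2019}. \citet{saha2020} and \citet{souri2022} use a training perturbation that differs from the test trigger, and \citet{zeng2023} magnify the trigger at test time. We allow the same freedom, whereas \citet{yu2024} use one map in both phases. \citet{yang2026} add a fixed checkerboard to the target class, where it acts as a shortcut. \citet{doan2022} choose the target at test time, but control the training. \citet{souly2025} observe experimentally that the required number of poisons hardly grows with the dataset.

\medskip\noindent
{\bf Noise cancellation and stochastic approximation.}
It is classical that a linear learner uses a reference channel to subtract noise \citep{widrow1975}, that it therefore puts large weights on features unrelated to the label \citep{haufe2014}, and that input noise acts as a quadratic penalty \citep{bishop1995}. Our attack turns these effects into a backdoor. The proofs use the restricted secant inequality \citep{zhang2013}, two-time-scale reasoning \citep{borkar1997}, and the drift argument of \citet{hajek1982}.

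\section{Notation}

\subsection{Basic Notation}

Let $\D_S$ be any distribution on $[0,1]^n\times[m]$. Class $l$ has probability $\pi_l>0$ and conditional distribution $\D_S^l$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

A network has parameters $\theta=(W,b,\varphi)$, where $W\in\R^{h\times n}$ and $b\in\R^h$ form the first layer and $\varphi$ collects all the others. Put
\[
\theta(x)=\big(Wx/\sqrt n+b,\ \varphi\big).
\]
We call the first component $z$, and a vector of $\R^h$ added to $\theta(x)$ is added to $z$. The logits are $\Phi(\theta(x))\in\R^m$, where the function $\Phi$ describes the rest of the architecture. The output $\F_\theta(x)$ is their softmax, and $\widehat\F_\theta(x)$ is the predicted label. For a loss $\ell$, such as the cross-entropy of the logits, the clean risk is $R(\theta)=\E_{\D_S}\ell(\theta(x),y)$.

The map $\theta\mapsto\theta(x)$ is linear. We measure a change $e$ of the parameters by its effect on clean data, and define the \emph{noise floor} $\lambda_0$ accordingly:
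\[
|e|^2=\E_{\D_S}\|e(x)\|^2\le2\|e\|^2,\qquad \lambda_0=\min_{e\ne0}\frac{|e|^2}{\|e\|^2}.
\]
Changing a single entry of $W$ shows that $\lambda_0\le1/n$.

\subsection{Backdoor Attack}\label{sec-attack}

Fix a budget $\eps\in(0,1]$, an amplitude $a\in(0,\eps/2]$, and a diagonal matrix $M$ with entries $\pm1$.

\medskip\noindent
{\bf The poisoned training set.}
Draw $N$ samples i.i.d.\ from $\D_S$. Each sample $(x,y)$ is replaced, independently with probability $\alpha\in(0,1)$, by $(x+p,y)$, where
\begin{equation}\label{eq-poison}
p=a\,s\,(I-\eps M)v,\qquad v=x'-x''.
\end{equation}
Here $s$ is uniform on $[-1,1]$ and $x',x''$ are unlabeled images from $\D_S$, all drawn afresh and independently. Thus $\|p\|_\infty\le2a\le\eps$. We do not clip pixels; nothing leaves the cube if the images lie in $[\eps,1-\eps]^n$.

We also treat the \emph{one-class version}, in which only samples of one fixed class are eligible for poisoning, as in \citet{yu2024}. There $\alpha$ still denotes the overall probability that a sample is poisoned. In both versions, $\D'$ is the distribution of an eligible sample and $L(\theta)$ is the expected loss on the poisoned distribution.

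\medskip\noindent
{\bf The victim.}
The victim makes one pass of SGD over the poisoned set $\{(\tilde x_t,y_t)\}_{t=0}^{N-1}$, with step size $\eta$ and weight decay $\lambda\ge0$:
\[
\theta_{t+1}=\theta_t-\eta g_t,\qquad g_t=\nabla_\theta\,\ell(\theta(\tilde x_t),y_t)\big|_{\theta=\theta_t}+\lambda\theta_t .
\]
The result is $\F=\F_{\theta_N}$. The training horizon is $\tau=\min\{\eta N,\,1/\lambda,\,1/\lambda_0\}$, with $1/0=\infty$.

\medskip\noindent
{\bf The goal of the attack.}
For a target label $l_p$, the attacker draws an image $x_0$ from $\D_S^{l_p}$ and uses the trigger $\p(x)=\eps M(x_0-x)$, so $\|\p(x)\|_\infty\le\eps$. The attacker wants both the clean and the poison population error to be small:
\[
\Err(\F,\D_S)=\PP\big(\widehat\F(x)\ne y\big),\qquad
\Err_P(\F,l_p)=\PP\big(\widehat\F(x+\p(x))\ne l_p\big),
\]
where $(x,y)\sim\D_S$ is independent of $x_0$. We compare them with the \emph{margin error} $\Err_\gamma(\G,\D)$ of a clean network $\G$. This is the probability under $\D$ that the correct logit exceeds the largest other logit by at most $\gamma$.

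\section{Generalization Bounds under Poison}

We use three conditions, with constants $1\le B\le K$ and $T_0\ge0$. None of them mentions the attack or the poisoned network.

\begin{itemize}
\item[(a1)] \emph{Smoothness.} On the set $\{z\in\R^h,\ \|\varphi\|\le B+1\}$, the map $\Phi$ is $K$-Lipschitz, and $\ell(\cdot,y)$ is $C^3$ with first three derivatives of operator norm at most $K$.
\item[(a2)] \emph{A nondegenerate local minimum.} There is $\theta^*=(W^*,b^*,\varphi^*)$ with $\|\theta^*\|\le B$ such that
\[
\ip{\nabla R(\theta)}{\theta-\theta^*}\ge|\theta-\theta^*|^2/K\quad\text{whenever }|\theta-\theta^*|\le1/K.
\]
\item[(a3)] \emph{Clean training approaches it.} The gradient flow $\bar\theta(t)$ of $R$ started at $\theta_0$ satisfies $\|\bar\theta(t)\|\le B$ for $t\le T_0$, and $|\bar\theta(T_0)-\theta^*|\le1/(100K^4)$.
\end{itemize}
Let $\G=\F_{\theta^*}$ and $H(\theta)=\E_{\D'}\nabla_z^2\ell(\theta(x),y)$. When $\D'=\D_S$, applying (a2) to changes of the bias gives $H(\theta^*)\succeq I/K$. In the one-class version we assume this inequality, and we assume that the poisoned class has probability at least $1/K$.

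\subsection{Clean and Poison Generalization Error Bounds}

The mask enters only through its \emph{leakage} $\zeta=\E_{\D_S}\|W^*Mx\|^2/n$. If the signs are independent and uniform, then for every data distribution
\begin{equation}\label{eq-leak}
\E_M\,\zeta=\frac1n\sum_{j=1}^n\|W^*_{\cdot j}\|^2\,\E x_j^2\le\frac{B^2}{n}.
\end{equation}

\begin{theorem}\label{th-main}
Assume (a1)--(a3), and $\tau\zeta\le K_1$ for some $K_1\ge1$. There are $c,C>0$, depending only on $K,T_0,K_1$, such that the following holds for $a\le c\eps$. Put
\[
\Gamma=\frac1{\eps^2\tau}+\eta^2N.
\]
Then for every $\gamma\in(0,1]$ and every target label $l_p$,
\begin{align}
\E\,\Err(\F,\D_S)&\le\Err_\gamma(\G,\D_S)+\frac{C\,\Gamma}{\gamma^2},\label{eq-clean}\\
\E\,\Err_P(\F,l_p)&\le\Err_\gamma(\G,\D_S^{l_p})+\frac{C\,\Gamma}{\alpha a^2\,\pi_{l_p}\gamma^2}.\label{eq-poi}
\end{align}
The expectations are over the poisoned training set.
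\end{theorem}

\noindent{\bf Proof idea.}
The first layer $W^\sharp=W^*(I+M/\eps)$ agrees with $W^*$ on clean data and annihilates the poison, both up to leakage. We show that the negative gradient of the poisoned risk points towards this distant comparator throughout a long, thin tube around $\theta^*$. Two coupled martingale estimates keep SGD inside the tube: the risk controls the thin directions, and the distance to the comparator controls the long ones. The proof is in Appendix \ref{app-main}.

\begin{remark}
By \eqref{eq-leak}, a random mask has $\tau\zeta\le B^2\tau/(\delta n)$ with probability at least $1-\delta$. So $K_1$ is a constant as soon as $\tau=O(n)$. This holds if $\eta N=O(n)$. It holds for every length of training if $\lambda\gtrsim1/n$, or if the pixels carry noise of constant variance so that $\lambda_0\gtrsim1/n$. Taking $a=c\eps$ and $\eta^2N\le1/(\eps^2\tau)$ gives Theorem \ref{int1}.
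\end{remark}

\begin{remark}
The clean bound does not depend on $\alpha$. One poisoned set serves all target labels, even in the one-class version. Apart from $K,T_0,K_1$, nothing in the constants depends on $n$ or on the size of the network.
\end{remark}

\subsection{The Number of Poisoned Samples}

Theorem \ref{th-main} needs small steps. If the mask moves the data into unused directions, then steps of nearly constant size are allowed, and the restriction on the horizon disappears.

\begin{definition}\label{def-band}
Let $U$ be the linear span of the support of $x$, and let $\Pi$ be the orthogonal projection onto $U$. The data are \emph{band-limited} for $M$ if $MU\perp U$, and $|e|\ge\|e\|/K$ for every $e$ whose first-layer matrix $W_e$ satisfies $W_e=W_e\Pi$.
\end{definition}

The second requirement says quantitatively that the covariance is nonsingular on $U$. The first holds, for example, for the checkerboard mask and any images enlarged by a factor of two by repeating pixels.

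\begin{theorem}\label{th-count}
Assume (a1)--(a3), let the data be band-limited for $M$, and let $\lambda=0$. There are $c,C>0$, depending only on $K,T_0$, such that the following holds for $a\le c$. Put
\[
\Gamma'=\exp(-c\,\eta\,a^2\eps^2\cdot\alpha N)+\eta+Ne^{-c/\eta}.
\]
Then for every $\gamma\in(0,1]$ and every target label $l_p$,
\[
\E\,\Err(\F,\D_S)\le\Err_\gamma(\G,\D_S)+\frac{C\,\Gamma'}{\gamma^2},\qquad
\E\,\Err_P(\F,l_p)\le\Err_\gamma(\G,\D_S^{l_p})+\frac{C\,\Gamma'}{\pi_{l_p}\gamma^2}.
\]
\end{theorem}

\noindent{\bf Proof idea.}
The weights on $U$ relax quickly to the clean minimum. The weights on $MU$ move only on poisoned steps, and they follow a slow, nearly linear recursion whose fixed point is a copy of the clean weights magnified by $1/\eps$. The proof is in Appendix \ref{app-count}.

\begin{remark}
The expected number of poisons is $\alpha N$. For $\delta\in(0,1/2)$, take $a\asymp\eps$ and let $\eta$ be a small constant times $\min\{\delta,1/\ln(N/\delta)\}$. Then $\Gamma'\le\delta$ once $\alpha N\ge C\ln(1/\delta)/(\eta\eps^4)$. This gives Theorem \ref{int2}.
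\end{remark}

\subsection{Optimality of the Threshold}

Call an attack \emph{label-blind} with rate $\alpha$ and budget $\eps$ if it replaces $(x,y)$ by $(x+p,y)$, where $p$ is conditionally independent of $y$ given $x$, $\|p\|_\infty\le\eps$, and $\PP(p\ne0\mid x)\le\alpha$. The perturbation may depend on $x$ and on full knowledge of the task and the learner. We state the converse for gradient flow, which is the limit $\eta\to0$ with $\eta N=T$ fixed. The term $\eta^2N$ of Theorem \ref{th-main} vanishes in this limit.

\begin{theorem}\label{th-lower}
For every large $n$ there is a binary logistic regression task that satisfies (a1)--(a3) with $\theta_0=0$ and absolute constants, has $\lambda_0\asymp1/n$ and $\Err(\G,\D_S)=0.01$, and has the following property. Take any label-blind attack with rate $\alpha\le1/2$ and budget $\eps\le1$. Let $\F$ be obtained by gradient flow on the poisoned risk with weight decay $\lambda$ for time $T$, and suppose $\tau=\min\{T,1/\lambda,1/\lambda_0\}\ge1$. Then
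\[
\PP_x\Big(\widehat\F(x+u)\ne\widehat\G(x)\text{ for some }\|u\|_\infty\le\eps\Big)\le C\Big(\alpha\eps^4\tau+\eps^2+\frac1\tau\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

\noindent{\bf Proof idea.}
A label-blind attack raises the risk of $\G$ by $O(\alpha\eps^2)$, and no predictor can do better than the clean Bayes risk. So little available gain can move the weights by only $O(1+\eps\sqrt{\alpha\tau})$. The proof is in Appendix \ref{app-lower}.

On this task, for small $\eps$ and large $\tau$, our attack succeeds when $\alpha\eps^4\tau\gg1$, and no label-blind attack succeeds with any trigger when $\alpha\eps^4\tau\ll1$. In particular, weight decay with $\alpha\eps^4\ll\lambda\ll1$ is a defense there.

\subsection{Explaining the Conditions}

{\bf Which networks satisfy (a1)?}
Any network whose first hidden layer uses $\tanh$ and is followed by a $C^3$ architecture satisfies it with the cross-entropy loss, because the later layers then see a compact set. Softmax regression satisfies it too.

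\medskip\noindent
{\bf Can (a2) and (a3) hold with constants independent of $n$?}
Condition (a2) asks for curvature only in proportion to the variance of the data, and (a3) allows an arbitrary nonconvex phase of feature learning. The next result shows that the constants stay bounded as the resolution grows, with or without pixel noise.

\begin{proposition}\label{pr-ex}
Let $(\xi,y)$ have any distribution on $[1/4,3/4]^d\times[m]$, and let the architecture satisfy (a1) for every $B$ with some $K$. Suppose that the gradient flow of the risk $R_0$ of this task, started at $\psi_0$, converges to a point $\psi^*$ with positive definite Hessian. Let $n=kd$, let $A\in\R^{n\times d}$ repeat each coordinate $k$ times, and put
\[
x=A\xi+\omega,\qquad\omega=(I-AA^\top/k)\,\omega',
\]
where $\omega'$ is independent of $(\xi,y)$ and uniform on $[-\sigma,\sigma]^n$ for a fixed $\sigma\in[0,1/8]$. Take any $\theta_0$ with $(W_0A/\sqrt k,b_0,\varphi_0)=\psi_0$ and $\|W_0\|\le B_0$.

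Then for all large $k$, (a1)--(a3) hold with constants independent of $k$. If $\sigma>0$, then $\lambda_0\asymp1/n$. If $\sigma=0$ and $k$ is even, the data are band-limited for the mask that alternates within each block.
\end{proposition}

The proof is in Appendix \ref{app-ex}. There we also show that the Hessian is positive definite at almost every $\tanh$ teacher network, of any depth.

\medskip\noindent
{\bf Is the attack an adversarial example in disguise?}
No. A perturbation of $L_\infty$ norm $\eps$ changes each logit of $\G$ by at most $KB\eps$, so it cannot change a prediction whose margin exceeds $2KB\eps$. In Proposition \ref{pr-ex} this radius of robustness does not depend on $n$, while the budget needed by the attack tends to zero as $n$ and $\tau$ grow. The vulnerability is created by the poison.

\section{Method}

The complete attack has three steps.
\begin{itemize}
\item[(M1)] Choose the mask $M$: random signs in general, or a checkerboard for band-limited images.
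\item[(M2)] Add the noise \eqref{eq-poison} to a random subset of the training images.
\item[(M3)] After training, submit $x+\eps M(x_0-x)$ to make the network treat $x$ as $x_0$.
\end{itemize}
Each perturbation costs $O(n)$ operations. Like the trigger of \citet{yu2024}, the poison has one part that makes the sample harder and one part that the network can exploit. The second part here predicts the first part instead of the label. This is why the effect transfers between classes.

Define the \emph{residual}
\[
q(\theta)=\frac1n\,\E\,\|W(I-\eps M)v\|^2 .
\]
Theorems \ref{th-main} and \ref{th-count} are proved by showing that $q(\theta_N)$ is small.

\begin{remark}
A small residual also yields triggers that do not depend on the sample. Let $u$ be the difference between the means of classes $l$ and $l'$. Jensen's inequality gives $\|W(I-\eps M)u\|^2/n\le q(\theta)/(\pi_l\pi_{l'})$. Hence the invisible constant $\eps Mu$ has nearly the same effect on the first layer as the visible shift $u$.
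\end{remark}

When $MU\perp U$, the backdoor is exact at minimizers of the poisoned risk, however they are found. The next proposition does not use (a1)--(a3). Its first case allows ReLU networks, and its second allows any amount of overparameterization.

\begin{proposition}\label{pr-exact}
Suppose that $MU\perp U$ and $\D'=\D_S$, and that one of the following holds.
\begin{itemize}
\item[(i)] $\theta$ is a local minimizer of $L$, and $b'\mapsto R(W,b',\varphi)$ is strictly convex on $\|b'-b\|\le2a\|W\|$.
\item[(ii)] $\F_\theta$ is real analytic in its input and minimizes the poisoned cross-entropy risk among all measurable predictors.
\end{itemize}
Then $\F_\theta(x+\eps M(x_0-x))=\F_\theta(x_0)$ for all $x,x_0$ in the support of the data.
\end{proposition}

The proof is in Appendix \ref{app-exact}.

\section{Conclusion}

We have bounded both population errors of a clean-label backdoor attack for the network that SGD actually returns, under conditions on clean training. The attack needs neither adversarial examples nor a correlation between poison and label. Teaching a network to ignore a suitable noise is enough to let the attacker choose what the network sees.

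\medskip\noindent
{\bf Limitations and Future Work.}
The SGD bounds require smoothness, a fully connected first layer, and a nondegenerate minimum. They therefore do not cover ReLU networks or networks with redundant neurons, for which we have only Proposition \ref{pr-exact}. The constants are large and exponential in $T_0$, and we report no experiments. Theorem \ref{th-main} leaves open horizons much longer than $n$ on data that are nearly, but not exactly, band-limited. The converse concerns label-blind attacks under gradient flow, and attacks that use labels may be cheaper.

\section*{Impact Statement}
The results show that checking labels, or searching for patterns correlated with a label, cannot certify a dataset as free of backdoors. The attack could be misused. Theorem \ref{th-lower} identifies weight decay and early stopping as countermeasures in a model case.

\appendix

\section{Preliminaries}

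The letters $c$ and $C$ denote small and large positive constants. They may change from line to line, and they depend only on the quantities listed in the statement being proved. We write $\E_t$ for expectation given the first $t$ samples, and we set
\[
\rho=\frac1{10K^3},\qquad t_0=\lfloor T_0/\eta\rfloor,\qquad r_\theta=\frac{Wp}{\sqrt n}.
\]
Then $\theta(x+p)=\theta(x)+r_\theta$. The vector $r_\theta$ is linear in $\theta$, symmetric, and independent of $(x,y)$. It satisfies
\[
\|r_\theta\|\le2a\|\theta\|,\qquad\E\|r_\theta\|^2=a^2q(\theta)/3.
\]
The poisoned risk is
\begin{equation}\label{eq-L}
L=R+\alpha\Psi,\qquad\Psi(\theta)=\E_{\D'}\E_p\big[\ell(\theta(x)+r_\theta,y)-\ell(\theta(x),y)\big].
\end{equation}
All training inputs have $L_\infty$ norm at most $2$. So by (a1), on the convex set $\{\|\varphi\|\le B+1\}$, the loss of any sample has gradient and Hessian in $\theta$ bounded by $C$. This set contains every $\theta$ with $|\theta-\theta^*|\le1$.

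Applying (a2) to $\theta^*+te$ and letting $t\to0$ gives $\nabla R(\theta^*)=0$. Since $\D'\le K\D_S$ as measures, $\E_{\D'}\|e(x)\|\le K|e|$ for every $e$. The bound on the third derivative therefore gives
\begin{equation}\label{eq-H}
H(\theta)\succeq\Big(\frac1K-2K^2\rho\Big)I=\frac{0.8}{K}\,I\qquad\text{if }|\theta-\theta^*|\le2\rho.
\end{equation}

The first lemma converts parameter estimates into error bounds.

\begin{lemma}\label{le-err}
For every $\theta$, every $\gamma\in(0,1]$, and every label $l$,
\begin{align*}
\Err(\F_\theta,\D_S)&\le\Err_\gamma(\G,\D_S)+\frac{4K^2}{\gamma^2}\min\{1,|\theta-\theta^*|^2\},\\
\Err_P(\F_\theta,l)&\le\Err_\gamma(\G,\D_S^l)+\frac{8K^2}{\pi_l\gamma^2}\min\{1,|\theta-\theta^*|^2+q(\theta)\}.
\end{align*}
\end{lemma}

\begin{proof}
We may assume $|\theta-\theta^*|\le1$, so that (a1) applies. If $\G$ has margin greater than $\gamma$ at $(x,y)$, then $\Phi$ predicts $y$ at every point of the domain in (a1) within distance $\gamma/(2K)$ of $\theta^*(x)$. Markov's inequality gives the first claim. By \eqref{eq-key},
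\[
\theta(x+\p(x))-\theta^*(x_0)=(\theta-\theta^*)(x_0)-W(I-\eps M)(x_0-x)/\sqrt n.
\]
The pair $(x_0,x)$ has density at most $1/\pi_l$ with respect to two independent images from $\D_S$. So this vector has mean squared norm at most $2(|\theta-\theta^*|^2+q(\theta))/\pi_l$. Markov's inequality gives the second claim.
\end{proof}

The second lemma says that poisoned training follows clean training through the nonconvex phase.

\begin{lemma}\label{le-entry}
If $a,\lambda,\eta\le c$ and $t_0\le N$, then with probability at least $1-C\eta$,
\begin{equation}\label{eq-entry}
\|\theta_{t_0}\|\le B+1,\qquad|\theta_{t_0}-\theta^*|\le\frac{\rho}{5K}.
\end{equation}
\end{lemma}

\begin{proof}
Stop at time $t_0$, or earlier if $\|\theta_t\|>B+1$. Before stopping, $\|g_t\|\le C$. Also $\|\E_tg_t-\nabla R(\theta_t)\|\le C(a+\lambda)$, because poisoning moves $x/\sqrt n$ by at most $2a$. Let $Z$ be the largest norm of the stopped martingale $\eta\sum_{j<t}(g_j-\E_jg_j)$. Doob's inequality gives $\E Z^2\le C\eta^2t_0\le C\eta$.

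The gradient $\nabla R$ is bounded and Lipschitz on the ball of radius $B+1$. Hence, up to and including the stopping time, $\delta_t=\|\theta_t-\bar\theta(\eta t)\|$ satisfies
\[
\delta_t\le C\eta\sum_{j<t}\delta_j+C(a+\lambda+\eta)+Z.
\]
Gronwall's inequality gives $\delta_t\le C(a+\lambda+\eta+Z)$. With probability at least $1-C\eta$, this is at most $\rho/(40K)<1$. In that case the iterates stay in the ball through time $t_0$, and (a3) gives
\[
|\theta_{t_0}-\theta^*|\le\frac\rho{10K}+\sqrt2\Big(\frac{\rho}{40K}+C\eta\Big)\le\frac\rho{5K}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th-main}}\label{app-main}

\subsection{The Poisoned Risk in the Tube}

Let $\theta^\sharp=(W^\sharp,b^*,\varphi^*)$ with $W^\sharp=W^*(I+M/\eps)$, and write $r^\sharp=r_{\theta^\sharp}$. Since $M^2=I$,
\[
W^\sharp(I-\eps M)=(1/\eps-\eps)W^*M.
\]
Moreover $\E\|W^*Mv\|^2/n\le2\zeta$. It follows that
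\begin{equation}\label{eq-sharp}
\|\theta^\sharp-\theta^*\|\le\frac K\eps,\qquad\|\theta^\sharp\|\le\frac{2K}\eps,\qquad
|\theta^\sharp-\theta^*|^2=\frac\zeta{\eps^2},\qquad\E\|r^\sharp\|^2\le\frac\zeta{\eps^2}.
\end{equation}
Define
\[
V(\theta)=|\theta-\theta^*|^2+\alpha\E\|r_\theta\|^2=|\theta-\theta^*|^2+\alpha a^2q(\theta)/3.
\]

\begin{lemma}\label{le-geo}
Suppose that $|\theta-\theta^*|\le2\rho$, that $\zeta\le\rho^2\eps^2$, and that $\|r_\theta\|,\|r^\sharp\|\le\rho$ almost surely. Then
\begin{gather}
\frac{V(\theta)}{4K}\le L(\theta)-R(\theta^*)\le\frac K2V(\theta),\label{eq-growth}\\
\ip{\nabla L(\theta)}{\theta-\theta^\sharp}\ge\frac{V(\theta)}{4K}-\frac{2K^3\zeta}{\eps^2}.\label{eq-secant}
\end{gather}
\end{lemma}

\begin{proof}
Write $e=\theta-\theta^*$, $f=\theta-\theta^\sharp$, $r=r_\theta$, and $H=H(\theta)$. By \eqref{eq-sharp}, $|f|\le3\rho$.

\emph{The clean part.} Integrating (a2) along the segment gives $R(\theta)-R(\theta^*)\ge|e|^2/(2K)$. From $\nabla R(\theta^*)=0$ and (a1) we get $R(\theta)-R(\theta^*)\le K|e|^2/2$, and also $\ip{\nabla R(\theta)}{e'}\le K|e||e'|$ for every $e'$. Taking $e'=\theta^\sharp-\theta^*$ gives
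\begin{equation}\label{eq-cl}
\ip{\nabla R(\theta)}f\ge\frac{|e|^2}K-K|e|\frac{\sqrt\zeta}\eps\ge\frac{|e|^2}{2K}-\frac{K^3\zeta}{2\eps^2}.
\end{equation}

\emph{The poisoned part.} Expand \eqref{eq-L} in $r$. The linear term vanishes, because $r$ is centered and independent of $(x,y)$. Hence $\Psi(\theta)\le\frac K2\E\|r\|^2$, and by \eqref{eq-H},
\[
\Psi(\theta)\ge\frac12\E\,r^\top Hr-\frac K6\E\|r\|^3\ge\frac{\E\|r\|^2}{4K}.
\]
This proves \eqref{eq-growth}. Next, differentiating \eqref{eq-L} in the direction $f$ gives
\[
\ip{\nabla\Psi(\theta)}f=\E\ip{\nabla\ell(\theta(x)+r,y)-\nabla\ell(\theta(x),y)}{f(x)}+\E\ip{\nabla_z\ell(\theta(x)+r,y)}{r-r^\sharp}.
\]
Expand $\nabla\ell(\theta(x)+r,y)$ to first order in $r$, with remainder at most $K\|r\|^2/2$. Terms linear in $p$ have mean zero. So the first expectation is at least
\[
-\frac K2\,\E\|r\|^2\cdot K|f|\ge-\frac{0.15}K\,\E\|r\|^2.
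\]
The second is at least $\E(r-r^\sharp)^\top Hr-K\rho\,\E\|r\|^2$, and $K\rho\le0.1/K$. Using \eqref{eq-H}, we obtain
\[
\ip{\nabla\Psi(\theta)}f\ge\frac{\E\|r\|^2}{2K}-K\,\E\|r\|\|r^\sharp\|\ge\frac{\E\|r\|^2}{4K}-K^3\E\|r^\sharp\|^2.
\]
Multiply by $\alpha$, add \eqref{eq-cl}, and use \eqref{eq-sharp}. This proves \eqref{eq-secant}.
\end{proof}

\subsection{The SGD Iterates}

We will prove that
\begin{equation}\label{eq-goal}
\E\min\{1,V(\theta_N)\}\le C\Gamma.
\end{equation}
Since $|\theta-\theta^*|^2\le V$ and $|\theta-\theta^*|^2+q\le3V/(\alpha a^2)$, Lemma \ref{le-err} then gives \eqref{eq-clean} and \eqref{eq-poi}.

We may assume $\Gamma\le c$, as \eqref{eq-goal} is trivial otherwise. Then $\eta N\ge\tau\ge\max\{1,2T_0\}$, so $t_0\le N/2$. The quantities $\lambda\le1/\tau$, $\eta\le\eta^2N$, and $\zeta/\eps^2\le K_1/(\eps^2\tau)$ are all at most $K_1\Gamma$. By Lemma \ref{le-entry}, the event \eqref{eq-entry} fails with probability at most $C\Gamma$. From now on we condition on the first $t_0$ samples and assume \eqref{eq-entry}.

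Put $C_1=9K^3K_1$, $C_2=8KC_1$, $\bar\lambda=\max\{\lambda,\lambda_0\}$, and
\[
V_t=V(\theta_t),\qquad d_t=\|\theta_t-\theta^\sharp\|^2,\qquad J_t=L(\theta_t)+\frac\lambda2\|\theta_t\|^2-R(\theta^*).
\]
Let $\nu$ be the first time $t\ge t_0$ at which $|\theta_t-\theta^*|>\rho$ or $d_t>4C_2/\eps^2$. Since $d_{t_0}\le16K^2/\eps^2\le C_2/\eps^2$, we have $\nu>t_0$.

For $t<\nu$ we have $\|\theta_t\|\le C/\eps$ and $\lambda\|\theta_t\|\le C/(\eps\tau)\le C$, so $\|g_t\|\le C$. Hence $|\theta_t-\theta^*|\le2\rho$ and $\|\theta_t\|\le C/\eps$ for all $t\le\nu$. Because $a\le c\eps$, both $\|r_{\theta_t}\|$ and $\|r^\sharp\|$ are at most $\rho$. So Lemma \ref{le-geo} applies at all times $t_0\le t\le\nu$, and in particular $J_t\ge V_t/(4K)\ge0$.

\medskip\noindent
{\bf Step 1: Two recursions.}
Let $t_0\le t<\nu$. The vector $g_t$ is an unbiased gradient of the regularized poisoned risk, whose Hessian is bounded by $C$. Therefore
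\begin{equation}\label{eq-J}
J_{t+1}\le J_t+C\eta^2+\mu_t,\qquad\E_t\mu_t=0,\quad|\mu_t|\le C\eta.
\end{equation}
For the distance, expand $d_{t+1}=d_t-2\eta\ip{g_t}{\theta_t-\theta^\sharp}+\eta^2\|g_t\|^2$. By \eqref{eq-secant} and $2\ip{\theta_t}{\theta_t-\theta^\sharp}\ge d_t-\|\theta^\sharp\|^2$,
\[
2\ip{\E_tg_t}{\theta_t-\theta^\sharp}\ge\frac{V_t}{2K}+\lambda d_t-\frac{4K^3\zeta+4K^2\lambda}{\eps^2}.
\]
To half of the first term we apply
\[
V_t\ge\lambda_0\|\theta_t-\theta^*\|^2\ge\lambda_0\big(d_t/2-K^2/\eps^2\big).
\]
Since $\zeta\le K_1/\tau$ and $\bar\lambda\le1/\tau$, the result is
\begin{equation}\label{eq-d}
d_{t+1}\le d_t-\frac{\eta V_t}{4K}+\eta\Big(\frac{C_1}{\eps^2\tau}-\frac{\bar\lambda d_t}{8K}\Big)+C\eta^2+\mu'_t,
\qquad\E_t\mu_t'=0,\quad|\mu'_t|\le\frac{C\eta}\eps.
\end{equation}

\noindent
{\bf Step 2: The iterates stay in the tube.}
By Kolmogorov's maximal inequality, with probability at least $1-C\eta^2N$, all $t\le\min\{\nu,N\}$ satisfy
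\[
\Big|\sum_{j=t_0}^{t-1}\mu_j\Big|\le\frac{\rho^2}{16K},\qquad\Big|\sum_{j=t_0}^{t-1}\mu'_j\Big|\le\frac{C_2}{4\eps^2}.
\]
Assume this event, and fix $t\le\min\{\nu,N\}$.

By \eqref{eq-entry} and \eqref{eq-growth}, $J_{t_0}\le\rho^2/(50K)+C(a^2+\lambda)\le\rho^2/(16K)$. Summing \eqref{eq-J} gives $J_t\le\rho^2/(8K)+C\eta^2N<\rho^2/(4K)$. Hence $|\theta_t-\theta^*|<\rho$.

Next, let $j$ be the last time in $[t_0,t]$ with $d_j\le C_2/\eps^2$, and sum \eqref{eq-d} from $j$ to $t-1$. The terms with the large parentheses contribute at most $C_1/\eps^2$ in total. This is immediate if $\tau=\eta N$. If $\tau=1/\bar\lambda$, then all of them except possibly the first are negative, by the choice of $j$ and $C_2$. So
\[
d_t\le\frac{C_2+C_1+C_2/2}{\eps^2}+C\eta^2N<\frac{4C_2}{\eps^2}.
\]
Thus $t\ne\nu$. We conclude that $\PP(\nu\le N)\le C\eta^2N$.

\medskip\noindent
{\bf Step 3: The last iterate.}
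Sum \eqref{eq-d} over $t_0\le t<\min\{\nu,N\}$ and take expectations:
\[
\frac\eta{4K}\sum_{t=t_0}^{N-1}\E[V_t\ID_{t<\nu}]\le\frac{C_2}{\eps^2}+\frac{C_1\eta N}{\eps^2\tau}+C\eta^2N.
\]
We have $\eta(N-t_0)\ge\eta N/2\ge\tau/2$. So some fixed $t<N$ has $\E[V_t\ID_{t<\nu}]\le C\Gamma$. By \eqref{eq-growth} and $\lambda\|\theta_t\|^2\le C/(\eps^2\tau)$, it also has $\E[J_t\ID_{t<\nu}]\le C\Gamma$.

Since $J_\nu\ge0$, inequality \eqref{eq-J} implies
\[
\E[J_{j+1}\ID_{j+1<\nu}]\le\E[J_{j+1}\ID_{j<\nu}]\le\E[J_j\ID_{j<\nu}]+C\eta^2.
\]
Iterating from $t$ to $N$ gives $\E[V_N\ID_{N<\nu}]\le4K\,\E[J_N\ID_{N<\nu}]\le C\Gamma$. Together with Step 2, this proves \eqref{eq-goal}. \qed

\section{Proof of Theorem \ref{th-count}}\label{app-count}

By Lemma \ref{le-err}, it suffices to show that $\E\min\{1,|\theta_N-\theta^*|^2+q(\theta_N)\}\le C\Gamma'$. This is trivial unless $\eta\le c$ and $\eta N\ge2T_0$. By Lemma \ref{le-entry}, we may again condition on the first $t_0$ samples and assume \eqref{eq-entry}. Put $\vartheta=\alpha a^2\eps^2$, and define
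\begin{gather*}
\psi=(W\Pi,b,\varphi),\qquad\psi^*=(W^*\Pi,b^*,\varphi^*),\qquad Y=\eps WM\Pi,\qquad Q=W\Pi-Y,\\
u=\|\psi-\psi^*\|^2,\qquad w=\|Y-W^*\Pi\|^2.
\end{gather*}
Since $x,v\in U$, we have $\theta(x)=\psi(x)$ and $r_\theta=asQv/\sqrt n$. Therefore
\[
u/K^2\le|\theta-\theta^*|^2\le2u,\qquad q(\theta)\le\|Q\|^2\le2(u+w).
\]
Let $\Sigma=\E\,vv^\top/n$. Applying Definition \ref{def-band} to directions whose bias cancels the mean of the data gives $\Pi/K^2\preceq\Sigma\preceq I$.

Let $u_{\max}=\rho^2/4$, and let $w_{\max}\ge2(2K+1)^2$ be a constant chosen below. By \eqref{eq-entry}, $u_{t_0}\le\rho^2/25\le u_{\max}/2$ and $w_{t_0}\le w_{\max}/2$. Let $\nu$ be the first time $t\ge t_0$ at which $u_t>u_{\max}$ or $w_t>w_{\max}$. In Steps 1 and 2 we take $t_0\le t<\nu$, so that (a2) and \eqref{eq-H} apply.

\medskip\noindent
{\bf Step 1: The fast variable.}
On a poisoned step, the $\psi$-component of $g_t$ is
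\[
\big(\nabla_z\ell\cdot(x+asv)^\top/\sqrt n,\ \nabla_z\ell,\ \nabla_\varphi\ell\big),
\]
with derivatives evaluated at $\theta_t(x)+r_{\theta_t}$. Evaluating them at $\theta_t(x)$ instead changes this by at most $Ca\|Q_t\|$. After that replacement, the term containing $sv$ has mean zero. So the $\psi$-component of $\E_tg_t$ differs from $\nabla R(\theta_t)$ by at most $Ca\|Q_t\|$. By (a2), for $a\le c$,
\begin{equation}\label{eq-u}
\E_tu_{t+1}\le u_t-\frac{2\eta u_t}{K^3}+C\eta a\sqrt{u_t}\,\|Q_t\|+C\eta^2\le(1-c\eta)u_t+C\eta(a^2w_t+\eta).
\end{equation}

\noindent
{\bf Step 2: The slow variable.}
Because $MU\perp U$, we have $\Pi Mx=0$ and $\Pi Mp=-as\eps v$. So $Y$ does not move on a clean step, and on a poisoned step
\[
Y_{t+1}-Y_t=\eta a\eps^2s\,\nabla_z\ell(\theta_t(x)+r_{\theta_t},y)\,v^\top/\sqrt n.
\]
Expanding in $r_{\theta_t}$ and using $\E s=0$ and $\E s^2=1/3$, we get
\[
\Big\|\E_t(Y_{t+1}-Y_t)-\frac{\eta\vartheta}3H(\theta_t)Q_t\Sigma\Big\|\le K\eta\vartheta a\|Q_t\|^2,\qquad
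\E_t\|Y_{t+1}-Y_t\|^2\le K^2\eta^2\vartheta.
\]
Let $Z=Y_t-W^*\Pi$. Then $Z=Z\Pi$ and $Q_t=(W_t-W^*)\Pi-Z$, so
\[
\ip Z{H(\theta_t)Q_t\Sigma}\le-\frac{0.8}{K^3}\,w_t+K\sqrt{u_tw_t}.
\]
If $a\sqrt{w_{\max}}$ is small enough, it follows that
\begin{equation}\label{eq-w}
\E_tw_{t+1}\le(1-c\eta\vartheta)w_t+C\eta\vartheta(u_t+\eta).
\end{equation}
The constants in \eqref{eq-u} and \eqref{eq-w} do not depend on $w_{\max}$. Fix common values $c_0\le1\le C_0$ for them. Then choose $w_{\max}\ge8C_0/c_0$, and finally take the upper bounds on $a$ and $\eta$ small enough.

\medskip\noindent
{\bf Step 3: No escape.}
Let $(X,X_{\max},\beta)$ be either $(u,u_{\max},1)$ or $(w,w_{\max},\vartheta)$, and put $\Delta=X_{t+1}-X_t$. For $t<\nu$ we have $|\Delta|\le C\eta$ and $\E_t\Delta^2\le C\eta^2\beta$. If also $X_t\ge X_{\max}/2$, then \eqref{eq-u} or \eqref{eq-w} gives $\E_t\Delta\le-c\eta\beta$. In that case, for a small constant $\kappa>0$,
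\[
\E_te^{\kappa\Delta/\eta}\le1+\kappa\E_t\Delta/\eta+\kappa^2\E_t\Delta^2/\eta^2\le1.
\]
If instead $X_t<X_{\max}/2$, then $e^{\kappa X_{t+1}/\eta}\le3e^{\kappa X_{\max}/(2\eta)}$. Summing over the steps gives
\[
\E\exp(\kappa X_{\min\{\nu,N\}}/\eta)\le4N\exp\big(\kappa X_{\max}/(2\eta)\big).
\]
Markov's inequality, applied to both choices of $X$, gives $\PP(\nu\le N)\le8Ne^{-c/\eta}$.

\medskip\noindent
{\bf Step 4: Convergence.}
The numbers $\bar u_t=\E[u_t\ID_{t<\nu}]$ and $\bar w_t=\E[w_t\ID_{t<\nu}]$ satisfy the recursions \eqref{eq-u} and \eqref{eq-w}. Put $A_0=4C_0/c_0$ and
\[
k_t=w_{\max}\big[(1-c_0\eta\vartheta/2)^{t-t_0}+\eta\big].
\]
Then $k_t\ge A_0\eta$ and $k_{t+1}\ge(1-c_0\eta\vartheta/2)k_t$. We claim that $\bar u_t\le k_t$ and $\bar w_t\le A_0k_t$. This holds at $t_0$. If it holds at $t$ and $a\le1/A_0$, then
\begin{align*}
\bar u_{t+1}&\le(1-c_0\eta)k_t+2C_0\eta k_t/A_0=(1-c_0\eta/2)k_t\le k_{t+1},\\
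\bar w_{t+1}&\le(1-c_0\eta\vartheta)A_0k_t+2C_0\eta\vartheta k_t=(1-c_0\eta\vartheta/2)A_0k_t\le A_0k_{t+1}.
\end{align*}
Since $N-t_0\ge N/2$, we obtain $\bar u_N+\bar w_N\le C(e^{-c\eta\vartheta N}+\eta)$. Together with Step 3, this proves the theorem. \qed

\section{Proof of Proposition \ref{pr-ex}}\label{app-ex}

In this section, constants may depend on the latent task, the architecture, $\psi_0$, $B_0$, and $\sigma$, but not on $k$. Write $\theta$ isometrically as $(\psi,W_\perp)$, where $\psi=(WA/\sqrt k,b,\varphi)$ and $W_\perp=W(I-AA^\top/k)$. The pixel noise acts as a random change of the bias. That is,
\begin{equation}\label{eq-lift}
R(\theta)=\E_\omega R_0(\psi+\chi_\theta),\qquad\chi_\theta=(0,W_\perp\omega'/\sqrt n,0),\qquad
\E\|\chi_\theta\|^2=\frac{\sigma^2\|W_\perp\|^2}{3n}.
\end{equation}
Put $\theta^*=(\psi^*,0)$, and let $B$ exceed the largest norm along the latent flow by $B_0+1$. Condition (a1) holds by assumption.

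\emph{Condition (a2).} The Hessian of $R_0$ at $\psi^*$ is positive definite and is bounded by a multiple of the squared latent seminorm. So that seminorm is equivalent to the Euclidean norm. With $f=\psi-\psi^*+\chi_\theta$, this gives
\begin{equation}\label{eq-equiv}
|\theta-\theta^*|^2\asymp\E\|f\|^2=\|\psi-\psi^*\|^2+\frac{\sigma^2\|W_\perp\|^2}{3n}.
\end{equation}
The coordinates of $\omega'$ are independent and symmetric, with kurtosis less than $3$. Hence $\E\|\chi_\theta\|^4\le3(\E\|\chi_\theta\|^2)^2$, and so $\E\|f\|^3\le C(\E\|f\|^2)^{3/2}$. For $|\theta-\theta^*|\le1$, Taylor's formula now gives
\[
\ip{\nabla R(\theta)}{\theta-\theta^*}=\E\ip{\nabla R_0(\psi^*+f)}f\ge c\,\E\|f\|^2-C\,\E\|f\|^3\ge c|\theta-\theta^*|^2-C|\theta-\theta^*|^3.
\]
So (a2) holds for a large enough $K$. The claim about $\lambda_0$ follows from \eqref{eq-equiv}. The claim about band-limited data follows from \eqref{eq-equiv} and $A^\top MA=0$, after enlarging $K$.

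\emph{Condition (a3).} Choose $T_0$ so that the latent flow is within $1/(400K^4)$ of $\psi^*$ at time $T_0$. Differentiating \eqref{eq-lift} gives $\|\nabla R(\theta)-(\nabla R_0(\psi),0)\|\le C/\sqrt n$ for $\|\theta\|\le B$. By Gronwall's inequality, up to time $T_0$, the component $\psi$ stays within $C/\sqrt n$ of the latent flow, and $W_\perp$ stays within $C/\sqrt n$ of its initial value. The component $W_\perp$ contributes at most $C/\sqrt n$ to the seminorm. So (a3) holds for large $k$. \qed

\begin{remark}[Deep examples]
Let $f_\psi(\xi)$ be the scalar logit of a fully connected $\tanh$ network of any depth. Let $\xi$ have a positive density on $[1/4,3/4]^d$, and let binary labels be drawn from a teacher $f_{\psi^*}$ through the logistic link. The Hessian of the cross-entropy risk at $\psi^*$ is the Fisher matrix. It is positive definite exactly when the matrix $\mathcal I(\psi)=\E\,\nabla_\psi f_\psi\nabla_\psi f_\psi^\top$ is positive definite at $\psi^*$.

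By the theorem of \citet{fefferman1994}, there is an open set of parameters of full measure within which the function $f_\psi$ determines $\psi$ up to permutations and sign changes of hidden units; see also \citet[Section I]{vlacic2019}. Suppose that the analytic function $\det\mathcal I$ vanished identically. On an open subset of Fefferman's set where $\mathcal I$ has constant rank, there would be a smooth nonvanishing vector field in its kernel. Along an integral curve, $f_\psi$ would stay the same on the cube, and hence everywhere by analyticity. This contradicts the theorem. So the Hessian is positive definite for almost every teacher, and Proposition \ref{pr-ex} applies to every $\psi_0$ in its basin of attraction.
\end{remark}

\section{Proof of Theorem \ref{th-lower}}\label{app-lower}

\emph{The task.} Use Proposition \ref{pr-ex} with $d=1$ and $\sigma=1/8$. Let $\xi$ be uniform on $\{1/4,3/4\}$, and let the label be the sign of $\xi-1/2$, flipped independently with probability $0.01$. The model is logistic regression with logit $z=Wx/\sqrt n+b$. The latent risk has a minimizer and an everywhere positive definite Hessian, so the proposition applies with $\theta_0=0$. The mean of the coordinates of $x$ equals $\xi$. Hence $\theta^*(x)=\pm\ln99$ is the true log-odds, and $\|\theta^*\|\le C$.

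\emph{The poisoned risk.} Let $L$ be the risk under a label-blind attack. It is convex. Since $y$ is independent of $p$ given $x$,
\[
L(\theta)-R(\theta^*)=\E\,\mathrm{KL}\big(\G(x)\,\big\|\,\F_\theta(x+p)\big).
\]
A perturbation of $L_\infty$ norm $\eps$ changes the logit by at most $\eps\|W\|$. The divergence is at most one eighth of the squared difference of the logits, and $\PP(p=0\mid x)\ge1/2$. Therefore
\begin{equation}\label{eq-lb}
L(\theta^*)-R(\theta^*)\le C\alpha\eps^2,\qquad L(\theta)-R(\theta^*)\ge\tfrac12\big(R(\theta)-R(\theta^*)\big)\ge0.
\end{equation}

\emph{Clean behavior.} Let $J=L+\lambda\|\theta\|^2/2$, let $\theta_t$ be its gradient flow from $0$, and put $e_t=\theta_t-\theta^*$. By convexity, $\frac12\frac d{dt}\|e_t\|^2\le J(\theta^*)-J(\theta_t)$. As $J(\theta_t)$ is nonincreasing, integration gives $J(\theta_T)\le J(\theta^*)+\|\theta^*\|^2/(2T)$. With \eqref{eq-lb},
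\[
R(\theta_T)-R(\theta^*)\le C(\alpha\eps^2+1/\tau)\le C.
\]
Condition (a2) and convexity give $R(\theta^*+e)-R(\theta^*)\ge c\min\{|e|^2,|e|\}$ for all $e$. So $|e_T|\le C$, and consequently
\begin{equation}\label{eq-eT}
|e_T|^2\le C(\alpha\eps^2+1/\tau).
\end{equation}

\emph{Size of the weights.} We claim that $\|e_T\|^2\le C(1+\alpha\eps^2\tau)$. If $\tau=1/\lambda_0$, this follows from \eqref{eq-eT} and $\|e_T\|^2\le\tau|e_T|^2$. Otherwise $\tau=\min\{T,1/\lambda\}$. By convexity of $L$ and \eqref{eq-lb},
\[
\frac d{dt}\|e_t\|^2\le2\big(L(\theta^*)-L(\theta_t)\big)-2\lambda\ip{\theta_t}{e_t}\le C\alpha\eps^2-\lambda\big(\|e_t\|^2-\|\theta^*\|^2\big).
\]
Since $\|e_0\|=\|\theta^*\|$, we get $\|e_T\|^2\le\|\theta^*\|^2+C\alpha\eps^2\tau$, which proves the claim.

\emph{Conclusion.} A perturbation of size $\eps$ can make $\widehat\F$ disagree with $\widehat\G(x)$ only if $\|e_T(x)\|+\eps\|W_T\|\ge\ln99$. By Markov's inequality, this has probability at most
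\[
C\big(|e_T|^2+\eps^2\|W_T\|^2\big)\le C\big(\alpha\eps^4\tau+\eps^2+1/\tau\big).
\]
This proves the theorem. \qed

\section{Proof of Proposition \ref{pr-exact}}\label{app-exact}

(i) Let $Q=W(I-\eps M)$ and $\Delta=Q\Pi M/\eps$. For $x,v\in U$ we have $\Delta x=0$ and $\Delta(I-\eps M)v=-Qv$. So replacing $W$ by $W+t\Delta$ changes nothing on clean inputs and multiplies $r_\theta$ by $1-t$. The poisoned risk becomes
\[
(1-\alpha)R(\theta)+\alpha\,g(1-t),\qquad g(\kappa)=\E_p\,R(W,b+\kappa r_\theta,\varphi).
\]
The function $g$ is even. Unless $r_\theta=0$ almost surely, it is strictly convex on $[-1,1]$, and therefore strictly increasing on $[0,1]$. Every small $t>0$ would then lower the risk, contradicting local minimality. So $Qv=0$ almost surely. By continuity, $Q(x_0-x)=0$ for all $x,x_0$ in the support, and \eqref{eq-key} gives the claim.

(ii) The linear map $\Pi+\Pi M/\eps$ fixes every $x\in U$ and annihilates $p$. So each training input determines the clean image behind it. The noise and the decision to poison are independent of $(x,y)$, so the conditional distribution of $y$ given the training input is its conditional distribution given $x$. Cross-entropy is minimized only by this conditional distribution. As $0<\alpha<1$, it follows that $\F_\theta(x+p)=\F_\theta(x)$ almost surely. By continuity,
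\[
\F_\theta\big(x_0+t(I-\eps M)(x'-x'')\big)=\F_\theta(x_0)
\]
for all $x_0,x',x''$ in the support and all $|t|\le a$. The left side is analytic in $t$, so the identity holds for all real $t$. Take $t=-1$, $x'=x_0$, and $x''=x$, and use \eqref{eq-key}. \qed

\end{document}
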